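# Absence Against Power Grabs

Claude

*Autonomous unpublished manuscript*

or How One Pool Member Can Use a Timed-Release Key Against a Stake-Pool Cartel

**Abstract**

In a pooled proof-of-stake system, the operators who produce blocks also decide whether the transactions that would replace them are recorded. Kiayias, Koutsoupias and Stouka gave a mechanism under which a revolt of the pool members can be an equilibrium, but permanent censorship remains one too. We ask how much a cartel of *all* operators can be made to pay for censorship in *every* equilibrium. The cartel may commit to its strategy, dictate the content of every message it records, pay bribes, and retaliate if its censorship succeeds. It cannot rewrite settled blocks or sign for a member. If the ledger's rules are efficient and its randomness consists of public coins, we show that censorship can be essentially free.

We then give a mechanism in which the ledger decodes transactions from the rounds that a member *misses*. It assumes subexponential hardness of learning parity with noise (LPN), and a beacon that publishes a key and later releases its secret. One member, with no prior secret and no allies, gets her transaction executed whenever the cartel records her in a prescribed, arbitrarily small constant fraction of the rounds. Until the release, she looks like a member who occasionally goes offline. If members' availability is slightly unpredictable, censorship therefore costs the cartel, for each member, the smaller of its income from her and her gain from the transaction. This holds in every equilibrium, up to an explicit additive error, and no mechanism with the same rewards can force a higher cost. The delay is polynomial but far from practical.

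# 1 Introduction

Most stakeholders in a proof-of-stake (PoS) system do not produce blocks. They delegate to pool operators, and they discipline those operators by moving their stake or registering new pools. Kiayias, Koutsoupias and Stouka [10] pointed out that this arrangement is circular. Re-delegations and registrations are transactions, so a cartel of the current operators can stay in power by leaving them out of the ledger.

Their remedy makes delegations expire and lets a member bind a censored transaction to her renewal. The operator must then accept both or lose the income from her stake. They show that, under suitable conditions on the utilities, there are equilibria in which enough members rebel and the operator gives way. They also show that there is an equilibrium in which everybody capitulates and censorship costs nothing. They identify coordination among the members as the main difficulty.

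Later work measures censorship resistance by what the censor has to pay [7], and raises this amount with several independently acting proposers [7, 12, 13]. Avarikioti, Sofikitis and Stefo [2] allow rational validators to collude and characterize the cost tightly in terms of the censored fees. When all operators act as one, however, a forgone fee is little to set against staying in power.

A different approach hides a transaction, by time-lock encryption or steganography, until it has been recorded [4, 14]. This defeats a blacklist. As Todd [14] noted at the outset, it does not defeat a *whitelist*. A cartel can announce that it will record only messages whose every bit it has approved.

Under a whitelist a member has just one choice left, which is whether to show up. The cartel can erase her presence, but it cannot turn her absence into a presence. It also cannot ask her to prove that an absence was an accident. We show that this choice suffices to remove the coordination problem.

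*Our Results:* We consider a cartel that produces every block and commits to its strategy before the members move. The ledger is consistent, members sign their own renewals, and the cartel cannot harm a member once the disputed transaction has been executed. Let $a_iW_i$ be the income the cartel expects from member $i$, and let $G_i$ be her gain from the transaction. Put

$$\Pi=\sum_i \min\{a_iW_i,\;G_i\}.$$

(I) We prove limits on all mechanisms (Theorem 1). The cartel can always censor at cost at most $\Pi$, by either expelling or fully compensating each member. It can censor essentially for free if the ledger's randomness consists of public coins, as in [10], or if members are never offline.

(II) We give a mechanism under which one member suffices (Theorems 2 and 3). It assumes subexponential LPN and a beacon that publishes a public key at the start of an epoch and the secret key at its end. The beacon takes no input, so it cannot itself carry a transaction. For arbitrarily small constants $\varepsilon,\theta>0$, a member can encode her transaction in absences that no efficient cartel can distinguish from skipping each round with probability $\varepsilon$. If she is recorded in a $\theta$ fraction of the rounds, however the cartel selects them, the transaction is executed. This guarantee does not assume that the cartel is rational.

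(III) We show that the same mechanism forces the cost $\Pi$ (Theorem 4). Suppose that availability is unpredictable enough to hide an extra $\varepsilon$ fraction of absences. Then, for every efficient cartel and every approximate equilibrium among the members, the cartel's cost is at least $\Pi$ times the probability of censorship, minus an explicit error. The error is small when the mechanism's parameters, the detectability of the extra absences, the equilibrium slack and the fluctuations in availability are small.

These are feasibility results. An epoch has $O(\ell\lambda^5)$ rounds for $\ell$-bit transactions and security parameter $\lambda$, and the keys are large. As in [10], success means that the transaction is executed under the ledger's rules.

Our main tool is a new variant of the public-key pseudorandom codes of Christ and Gunn [6], who also applied such codes to robust steganography. We use their planted parity checks. From Alrabiah, Ananth, Christ, Dodis and Gunn [1] we take the use of one key per symbol, the resampling of the checks given the public key, and the analysis by a Fourier identity and a Johnson-type bound. The codes of [1] have balanced codewords and decode from any constant fraction of adaptive errors below $1/4$. Here the sender may touch only an $\varepsilon$ fraction of the positions, while the adversary may wipe out all but a $\theta$ fraction. This calls for a different encoder and for list decoding. List recovery appears in the secret-key codes of [5], and communication through silence or through one-sided covert channels has been studied in other settings [3, 8].

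## 2 Pooled PoS Systems Run by a Cartel

"Efficient" means non-uniform probabilistic time polynomial in $\lambda$. We write $\mathsf{negl}$ for a negligible function of $\lambda$, and all statements are for sufficiently large $\lambda$. For a binary string $z$, the fraction of ones is $\bar z$. The operations $\le,\wedge,\vee$ are coordinatewise. The distribution $\mathrm{Ber}(p)^T$ has $T$ independent bits of mean $p$.

There are $n$ members and one cartel. All of them know a disputed transaction $\mathsf{tx}\in\{0,1\}^\ell$, such as a pool registration. It contains a fresh public key, so we assume that each of its possible values has negligible probability. An epoch has $T$ rounds, and $n,\ell,T$ are polynomial in $\lambda$.

*Members.* Member $i$ is online in round $t$ if $O_i(t)=1$. The patterns $O=(O_1,\dots,O_n)$ and the cartel's side information $\Xi$ about them have an arbitrary joint law. They are independent of $\mathsf{tx}$ and of all coins.

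A member's strategy is an efficient program that runs only in her online rounds. It can read the ledger, exchange messages with anyone, and sign a *certificate* that renews her delegation for the current round.[^1] A certificate may carry any payload. Signatures are ideal, so nobody can produce a round-$t$ certificate for a member who does not act in round $t$. A member *capitulates* if she ignores all messages and signs a certificate with empty payload whenever she is online.

*The cartel.* The cartel is an efficient program that publishes a block $B_t$ in each round. The block may contain any certificates the cartel has received and any other data. A missing block counts as empty. We set $z_i(t)=1$ if $B_t$ contains a round-$t$ certificate of member $i$, so $z_i\le O_i$. We assume consistency: each block is settled in its own round and never changes.

*Mechanisms.* A mechanism specifies $T$, a *beacon* and a *ledger rule*. The beacon is an efficient randomized algorithm with no input. It broadcasts $\rho_t$ at the start of round $t$, and $\rho_{T+1}$ after $B_T$ is settled. It is *public-coin* if its outputs are independent uniform strings. The ledger rule is an efficient deterministic algorithm $\mathsf{Exec}$ that maps the blocks and beacon outputs to a list of transactions. These are applied to the ledger state, and invalid ones have no effect. Let $X$ be the event that $\mathsf{tx}$ is on the list. For example, the compounding rule of [10] executes the payloads of the recorded certificates.

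*Utilities.* For constants $V_i,W_i,G_i,H_i\ge0$, the protocol pays $V_i\bar z_i$ to member $i$ and $W_i\bar z_i$ to the cartel. The member's utility is

$$u_i=V_i\bar z_i+G_i\mathbf 1_X+b_i-h_i .$$

Here $b_i\ge0$ is a bribe, and $h_i\in[0,H_i]$ is harm that the cartel inflicts at no cost to itself. Both may depend on the cartel's entire view, including $\rho_{T+1}$. Only a cartel whose censorship succeeds can retaliate, so $h_i=0$ on $X$. Stakeholders who oppose $\mathsf{tx}$ can be counted as part of the cartel. We write

$$D_i=V_i+G_i+H_i,\quad D=\sum_iD_i,\quad W=\sum_iW_i,\quad a_i=\mathbb E\,\bar O_i,\quad \kappa=\max_i\mathbb E\,|\bar O_i-a_i| ,$$

and $\Pi=\sum_i\min\{a_iW_i,G_i\}$.

**Definition 1.** *Fix the cartel's program. The members' strategies form a $\nu$-equilibrium if no member $i$ can raise her expected utility by more than $\nu D_i$ by switching to another efficient strategy. The cartel's cost is its forgone income plus its bribes:*

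$$\mathrm{Cost}=\mathbb E\sum_i\big(W_i(\bar O_i-\bar z_i)+b_i\big).$$

We impose no optimality condition on the cartel, so its threats need not be credible. The next definition says that a few extra absences are hard to notice.

**Definition 2.** *Availability is $(\varepsilon,\eta)$-smooth if, for each $i$, replacing $O_i$ by $O_i\wedge y$ for an independent $y\sim\mathrm{Ber}(1-\varepsilon)^T$ changes the law of $(O,\Xi)$ by at most $\eta$ in total variation.*

For example, suppose that on top of arbitrary other outages, member $i$'s connection works in each round independently with probability $\alpha_i$. Let $\alpha_i$ be uniform on an interval of length $\gamma$, and let this process be independent of everything else. The replacement turns $\alpha_i$ into $(1-\varepsilon)\alpha_i$. The old density exceeds the new one only on an interval of length at most $\varepsilon$. So availability is $(\varepsilon,\varepsilon/\gamma)$-smooth for every $\varepsilon$ and every $T$.

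## 3 The Whitelisting Problem

A cartel that records only empty payloads defeats every rule that reads transactions from payloads alone. The next theorem applies to all rules. Its first part bounds what a mechanism can achieve. The other two identify settings in which no mechanism can make censorship costly in every equilibrium.

**Theorem 1.** *Fix any mechanism.*

1. *There is a cartel under which capitulation by all members is a $0$-equilibrium, with $\Pr[X]=\mathsf{negl}$ and $\mathrm{Cost}\le\Pi$.*
2. *Suppose the beacon is public-coin. For every polynomial $p$ there is a cartel, using neither bribes nor retaliation, such that $\Pr[X]\le 1/p+\mathsf{negl}$ whatever the members do, even jointly. Under it, capitulation is a $(1/p+\mathsf{negl})$-equilibrium with $\mathrm{Cost}\le\mathsf{negl}\cdot W$.*
3. *Suppose members are always online. Then there is a cartel under which capitulation is a $\mathsf{negl}$-equilibrium, with $\Pr[X]=\mathsf{negl}$ and $\mathrm{Cost}=0$.*

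*Proof.* We use repeatedly that a list of polynomial length that is independent of $\mathsf{tx}$ contains $\mathsf{tx}$ with negligible probability.

For the first part, the cartel never records a member with $a_iW_i\le G_i$. For every other member, it records her empty certificates and pays her $b_i=G_i\mathbf 1_{\neg X}$. It records nothing else. Under capitulation the blocks are independent of $\mathsf{tx}$, so $\Pr[X]=\mathsf{negl}$, and the cost is at most $\Pi$. An expelled member cannot affect the blocks. Every other member receives $V_i\bar z_i+G_i$ whatever happens, and capitulation maximizes this.

For the second part, let $m=Tp$. In round $t$, if it has not yet raised an alarm, the cartel forms a candidate block $B_t$ from the empty certificates it has received. It then runs $m$ independent trials. Each trial samples the future beacon outputs afresh and evaluates $\mathsf{Exec}$ on $B_1,\dots,B_t$ followed by empty blocks. If some trial outputs $\mathsf{tx}$, the cartel raises an alarm and leaves blocks $t,\dots,T$ empty. Otherwise it publishes $B_t$.

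For $0\le t\le T$, let $X_t$ be the following event: there is no alarm in rounds $1,\dots,t$, and $\mathsf{Exec}$ outputs $\mathsf{tx}$ on $B_1,\dots,B_t$ followed by empty blocks, with the true beacon outputs. Then $X\subseteq\bigcup_tX_t$, and $\Pr[X_0]=\mathsf{negl}$. For $t\ge1$, condition on everything up to the formation of $B_t$, and let $\pi$ be the success probability of a trial. The true future beacon outputs act as one more independent trial. So $X_t$ has conditional probability at most $\pi(1-\pi)^m\le1/m$. Summing over $t$ gives $\Pr[X]\le1/p+\mathsf{negl}$.

Now suppose that all members capitulate. A cartel that ran the same trials but ignored their results would compute only lists independent of $\mathsf{tx}$. Hence an alarm has negligible probability. Without an alarm, $z_i=O_i$ for all $i$. This gives the bound on the cost, and shows that a deviation gains at most $\mathsf{negl}\cdot V_i+(1/p+\mathsf{negl})G_i$.

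For the third part, the cartel records a member's empty certificates until she first fails to supply one, and never records her again. Capitulation has cost zero and gives each member her full reward. If a single member deviates, the blocks form one of $T+1$ sequences fixed in advance. The union of the corresponding outputs of $\mathsf{Exec}$ is independent of $\mathsf{tx}$. So $\Pr[X]=\mathsf{negl}$ with or without the deviation. □

## 4 Our Absence Mechanism

Theorem 1 suggests two ingredients. Members must sometimes be absent for innocent reasons, and the cartel must be unable to foresee how the ledger will read those absences. We therefore let the beacon hold a decoding key until the blocks are settled.

Encoding has to use a public key, because the cartel could demand to see any secret that a member had registered with the ledger. The encoding must also survive a cartel that adds many more absences than the member does, and chooses them after seeing hers. We obtain such a code from the $2^{O(\sqrt d)}$-hardness of LPN, which is also used in [1, 6].

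**Assumption 1.** *For every constant $\tau\in(0,1/2)$ and every $d=\Theta(\log^2\lambda)$, the following holds. Let $A\in\mathbb F_2^{\lambda\times d}$ and $s\in\mathbb F_2^d$ be uniform, and let $e\sim\mathrm{Ber}(\tau)^\lambda$. Then $(A,As+e)$ is computationally indistinguishable from uniform.*

**Theorem 2.** *Fix constants $\varepsilon=2^{-k}$, with $k\ge1$ an integer, and $\zeta\in(0,1)$. There are polynomial-time algorithms $\mathsf{Gen},\mathsf{Enc},\mathsf{Dec}$, with codeword length $L=O(\ell\lambda^5)$ and with $\mathsf{Dec}$ returning a list, such that the following hold for every $\mathsf{tx}\in\{0,1\}^\ell$ and $(\mathsf{pk},\mathsf{sk})\leftarrow\mathsf{Gen}$.*

1. *Under Assumption 1, given $\mathsf{pk}$, any constant number of independent samples of $\mathsf{Enc}(\mathsf{pk},\mathsf{tx})$ are computationally indistinguishable from independent samples of $\mathrm{Ber}(1-\varepsilon)^L$.*
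2. *Let $x\leftarrow\mathsf{Enc}(\mathsf{pk},\mathsf{tx})$, and let $z\in\{0,1\}^L$ be obtained from $(\mathsf{pk},x)$ by any randomized procedure, efficient or not. Then*

$$\Pr\big[z\le x,\ \bar z\ge\zeta,\ \mathsf{tx}\notin\mathsf{Dec}(\mathsf{sk},z)\big]=\mathsf{negl}.$$

We prove this in Section 5. Given constants $\varepsilon=2^{-k}$ and $\theta\in(0,1)$, our mechanism uses the code with $\zeta=\theta/2$ as follows.

- The epoch consists of $M=\lceil 2/(\varepsilon\theta)\rceil$ *windows* of $L$ rounds each.
- The beacon runs $\mathsf{Gen}$, publishes $\mathsf{pk}$ in $\rho_1$, and publishes $\mathsf{sk}$ in $\rho_{T+1}$.
- The ledger executes the transactions in the blocks. At the end of the epoch it also applies $\mathsf{Dec}(\mathsf{sk},\cdot)$ to each window of each pattern $z_i$, and executes everything returned.

Decoded strings pass the same validity checks as ordinary transactions, so the decoder cannot be used to forge one. When operators do not censor, nobody needs to skip a round. We treat the beacon as ideal. The intended realization is a one-time trusted setup that places the keys of future epochs under timed-release encryption [11].

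## 5 Codes for Absences

Set

$$\beta=\frac{\varepsilon\zeta}{8},\qquad \tau=\frac{\varepsilon\zeta}{16k},\qquad \mu=\lambda^{-1/3},\qquad R=\lambda^3 .$$

Let $w$ be the largest even integer with $\beta^w\ge1/\lambda$, and let $d=\lfloor (w/10)\log_2\lambda\rfloor$. Thus $w=\Theta(\log\lambda)$ and $d=\Theta(\log^2\lambda)$. Let $J$ be the least power of two with $J\ge2^{11}\ell\lambda/\zeta^3$, and let $\mathbb F$ be the field with $J$ elements. Since $2^d\le\lambda^{w/10}$,

$$2^d(w/\lambda)^{w/2}=\mathsf{negl}\qquad\text{and}\qquad J\,2^d\mu^{w/2}=\mathsf{negl}. \tag{1}$$

A codeword has one *segment* for each $j\in\mathbb F$. Each segment has $R$ *slices* of $\lambda$ positions. So $L=JR\lambda=O(\ell\lambda^5)$.

*Key generation.* For each slice $(j,r)$ and each symbol $q\in\mathbb F$, independently do the following. Draw $u=u^{j,r,q}$ uniformly from $[\lambda]^w$. Then draw $A=A^{j,r,q}\in\mathbb F_2^{\lambda\times d}$ uniformly among the matrices whose rows satisfy $A_{u_1}+\dots+A_{u_w}=0$. The matrices form $\mathsf{pk}$ and the tuples form $\mathsf{sk}$.

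*Encoding.* Let $P$ be the polynomial over $\mathbb F$ of degree less than $\ell$ whose coefficients are the bits of $\mathsf{tx}$. In slice $(j,r)$, take $A=A^{j,r,P(j)}$. For $v=1,\dots,k$, let $c_v=As_v+e_v$, with fresh uniform $s_v\in\mathbb F_2^d$ and $e_v\sim\mathrm{Ber}(\tau)^\lambda$. The slice of the codeword is $c_1\vee\dots\vee c_k$.

*Decoding.* Let $z^{j,r}$ be slice $(j,r)$ of $z$, and define the real function $f^{j,r}(t)=z^{j,r}(t)-\overline{z^{j,r}}$ on $[\lambda]$. Compute the scores

$$S(j,q)=\frac1R\sum_{r=1}^R\ \prod_{p=1}^w f^{j,r}\big(u^{j,r,q}_p\big),$$

and keep the points $(j,q)$ with $S(j,q)\ge\zeta/(16\lambda)$. If more than $32\lambda J/\zeta$ points are kept, return the empty list. Otherwise return every message whose polynomial passes through at least $\zeta J/4$ kept points.

The last step uses the theorem of Guruswami and Sudan [9]: given $m$ distinct points of $\mathbb F^2$, whose first coordinates may repeat, one can list all polynomials of degree at most $\ell$ through more than $\sqrt{\ell m}$ of them, in time polynomial in $m$, $\ell$ and $|\mathbb F|$. Our choice of $J$ gives $\zeta J/4\ge2\sqrt{\ell\cdot32\lambda J/\zeta}$, so the theorem applies.

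For real functions on $[\lambda]$, let $\langle f,g\rangle=\frac1\lambda\sum_tf(t)g(t)$. Given a matrix $A$ and $\xi\in\mathbb F_2^d$, let $\chi_\xi(t)=(-1)^{A_t\cdot\xi}$. Let $U(A)$ be the set of tuples $u\in[\lambda]^w$ with $A_{u_1}+\dots+A_{u_w}=0$. The first lemma, which follows the approach of [1], lets us choose the secret key after the cartel has acted.

**Lemma 1.** *A pair $(A,u)$ drawn by $\mathsf{Gen}$ is within negligible total variation distance of a pair in which $A$ is uniform and $u$ is uniform in $U(A)$. Moreover, for every $A$ and $f$,*

$$\mathop{\mathbb E}_{u\in U(A)}\prod_{p=1}^wf(u_p)=\frac1{\Lambda(A)}\sum_{\xi}\langle f,\chi_\xi\rangle^w,\qquad\text{where}\quad \Lambda(A)=\sum_\xi\langle1,\chi_\xi\rangle^w\ge1. \tag{2}$$

*Proof.* The indicator of $u\in U(A)$ equals $2^{-d}\sum_\xi\prod_p\chi_\xi(u_p)$. Hence

$$2^d\lambda^{-w}\sum_{u\in U(A)}\prod_pf(u_p)=\sum_\xi\langle f,\chi_\xi\rangle^w .$$

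Taking $f=1$ gives $\Lambda(A)=2^d\lambda^{-w}|U(A)|$. This is at least $1$, because $w$ is even and the term $\xi=0$ equals $1$. Dividing the two identities gives (2).

Call $u$ *degenerate* if every index occurs in it an even number of times. The positions of such a tuple can be matched in pairs with equal entries, so there are at most $(w\lambda)^{w/2}$ degenerate tuples. If $u\in U(A)$ is not degenerate, $\mathsf{Gen}$ outputs $(A,u)$ with probability $\lambda^{-w}2^{d-\lambda d}$. Since $\Lambda(A)\ge1$, this is at least the probability $2^{-\lambda d}/|U(A)|$ under the second law. The distance is therefore at most the probability that $u$ is degenerate under the second law. As $|U(A)|\ge 2^{-d}\lambda^w$, that probability is at most $2^d(w/\lambda)^{w/2}$, which is negligible by (1). □

By choosing which certificates to drop, the cartel can write symbols of its own into a member's pattern. The second lemma will bound their number.

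**Lemma 2.** *Let $\varphi_1,\dots,\varphi_m$ be $\pm1$-valued functions with $|\langle\varphi_p,\varphi_{p'}\rangle|\le\mu$ for $p\ne p'$. If $\langle f,f\rangle\le1/4$ and $w\ge4$ is even, then $\sum_p\langle f,\varphi_p\rangle^w\le\frac12+m\mu^{w/2}$.*

*Proof.* Order the functions by decreasing $|\langle f,\varphi_p\rangle|$. The Gram matrix of the first $p$ has operator norm at most $1+p\mu$. Therefore

$$p\,\langle f,\varphi_p\rangle^2\le\sum_{p'\le p}\langle f,\varphi_{p'}\rangle^2\le\frac{1+p\mu}{4}.$$

So $\langle f,\varphi_p\rangle^2\le\max\{1/(2p),\mu\}$, and $\langle f,\varphi_p\rangle^w\le(2p)^{-2}+\mu^{w/2}$. Sum over $p$ and use $\sum_p(2p)^{-2}<1/2$. □

*Proof of Theorem 2.* There are polynomially many pairs $(A,u)$. By Lemma 1 we may assume that the matrices are independent and uniform, and that given the matrices the tuples are independent and uniform in their sets $U(A)$.

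For the first part, replace the strings $c_v$ by uniform strings one at a time. Each step is an instance of Assumption 1, since the distinguisher can generate all the other strings from the matrices. There are polynomially many steps. At the end, each bit is the OR of $k$ fresh uniform bits, so it equals $1$ with probability $1-\varepsilon$.

For the second part, write $\chi_{q,\xi}$ for the function $\chi_\xi$ of the matrix $A^{j,r,q}$, with the slice understood. Except with negligible probability, the following hold in every slice.

- (a) The functions $\chi_{q,\xi}$ with $q\in\mathbb F$ and $\xi\ne0$, together with the constant $1$, have pairwise inner products at most $\mu$ in absolute value.
- (b) The vectors $s_1,\dots,s_k$ are linearly independent, and each $e_v$ has at most $2\tau\lambda$ ones.

For (a), the product of two of these functions is a uniformly random sign vector. By Hoeffding's inequality a pair fails with probability at most $2\exp(-\lambda^{1/3}/2)$, and there are $\exp(O(\log^2\lambda))$ pairs in total. For (b), a slice fails with probability at most $2^{k-d}+k\exp(-2\tau^2\lambda)$.

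Fix the matrices and the encoder's coins so that (a) and (b) hold. Fix also $z\le x$ with $\bar z\ge\zeta$. Since $z$ was produced without $\mathsf{sk}$, the tuples are still independent and uniform in their sets. Let $\psi(j,r,q)$ be the expectation of the $r$-th product in $S(j,q)$. The function $f^{j,r}$ has mean zero, so (2) gives

$$\psi(j,r,q)=\frac1{\Lambda(A^{j,r,q})}\sum_{\xi\ne0}\langle f^{j,r},\chi_{q,\xi}\rangle^w\ \ge 0 .$$

By (a) and (1), each denominator lies between $1$ and $1+2^d\mu^w\le2$. Also $\langle f^{j,r},f^{j,r}\rangle\le1/4$, since this is the variance of a bit. Lemma 2 and (1) now give

$$\sum_{q\in\mathbb F}\psi(j,r,q)\le1. \tag{3}$$

Call a slice *dense* if $\overline{z^{j,r}}\ge\zeta/2$. We claim that every dense slice satisfies

$$\psi(j,r,P(j))\ge\frac1{2\lambda}. \tag{4}$$

For $I\subseteq[k]$, let $c_I=\sum_{v\in I}c_v$. If $z^{j,r}(t)=1$, then $c_v(t)=1$ for some $v$, and so

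$$\sum_{I\subseteq[k]}(-1)^{c_I(t)}=\prod_v\big(1+(-1)^{c_v(t)}\big)=0 .$$

It follows that $\sum_{I\ne\emptyset}\langle z^{j,r},(-1)^{c_I}\rangle=-\overline{z^{j,r}}$. This sum has fewer than $1/\varepsilon$ terms, so some $I\neq\emptyset$ has $|\langle z^{j,r},(-1)^{c_I}\rangle|\ge\varepsilon\zeta/2$.

Put $\xi=\sum_{v\in I}s_v$. By (b), $\xi\ne0$, and $(-1)^{c_I}$ differs from $\chi_{P(j),\xi}$ in at most $2k\tau\lambda$ positions. By (a), subtracting the mean of $z^{j,r}$ changes its inner product with $\chi_{P(j),\xi}$ by at most $\mu$. Hence

$$|\langle f^{j,r},\chi_{P(j),\xi}\rangle|\ \ge\ \frac{\varepsilon\zeta}2-4k\tau-\mu\ =\ \frac{\varepsilon\zeta}4-\mu\ \ge\ \beta .$$

All terms of $\psi$ are nonnegative, so $\psi(j,r,P(j))\ge\beta^w/2$. This proves (4).

Since $\bar z\ge\zeta$, at least a $\zeta/2$ fraction of all slices are dense. Hence there are at least $\zeta J/4$ segments in which at least a $\zeta/4$ fraction of the slices are dense. For each such segment $j$, (4) gives $\mathbb E\,S(j,P(j))\ge\zeta/(8\lambda)$.

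Each score is an average of $\lambda^3$ independent variables in $[-1,1]$. By Hoeffding's inequality, all scores are within $\zeta/(32\lambda)$ of their expectations, except with probability at most $2J^2\exp(-\zeta^2\lambda/2048)$. In that case at least $\zeta J/4$ points of the graph of $P$ are kept. Also, every kept point has expected score at least $\zeta/(32\lambda)$, so by (3) at most $32\lambda/\zeta$ points are kept in each segment. The decoder therefore returns $\mathsf{tx}$. □

## 6 A Single Rebel

We now turn any strategy $\sigma$ of member $i$ into a rebellion. To *mask* $\sigma$ with a string $y$ means to run $\sigma$ as if she were offline in every round with $y(t)=0$. In the other rounds she does whatever $\sigma$ does, including passing any loyalty test that the cartel sets.

Call a window *good* if member $i$ is recorded in at least a $\theta/2$ fraction of its rounds, and let $N$ be the number of good windows. She can read from the ledger which past windows were good. In both strategies below, she first draws $g$ uniformly from $\{0,\dots,1/\varepsilon-1\}$.

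- **Sleep.** In each window, mask $\sigma$ with a fresh sample of $\mathrm{Ber}(1-\varepsilon)^L$. The value $g$ is not used.
- **Rebel.** Do the same in each window preceded by fewer than $g$ good windows. In every later window, mask $\sigma$ with a fresh sample of $\mathsf{Enc}(\mathsf{pk},\mathsf{tx})$.

The random delay protects her from retaliation. Once $\mathsf{sk}$ is public, the cartel can look for codewords among the certificates it received and dropped. But to catch her without losing, it must have guessed $g$. The superscripts $\mathrm{sl}$ and $\mathrm{reb}$ indicate which strategy she uses.

**Theorem 3.** *Suppose Assumption 1 holds and the mechanism of Section 4 is used. Fix any law of availability, any efficient cartel, any efficient strategies of the other members, and any efficient $\sigma$.*

1. *The joint law of $g$, the blocks, and the other players' views up to the end of round $T$ is computationally indistinguishable between Rebel and Sleep.*
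2. *The inequality $\bar z_i\ge\theta$ implies $N>g$, and $\Pr^{\mathrm{reb}}[N>g,\ \neg X]=\mathsf{negl}$.*
3. *We have $\Pr^{\mathrm{sl}}[N=g]\le\varepsilon$ and $\Pr^{\mathrm{reb}}[N=g]\le\varepsilon+\mathsf{negl}$.*

*In particular,*

$${\Pr}^{\mathrm{reb}}[X]\ \ge\ {\Pr}^{\mathrm{sl}}[\bar z_i\ge\theta]-\mathsf{negl},$$

*and the probability that the rebel uses a codeword but $\mathsf{tx}$ is not executed is at most $\varepsilon+\mathsf{negl}$.*

*Proof.* Draw codewords $x^1,\dots,x^M$ in advance, one for each window, and fix $(O,\Xi,\mathsf{tx})$ as advice. Up to round $T$, the execution with Rebel can be computed efficiently from $\mathsf{pk}$ and these codewords, without $\mathsf{sk}$. Replace the codewords by independent samples of $\mathrm{Ber}(1-\varepsilon)^L$. Then, given $g$ and the past, the mask of each window is a fresh such sample. This is the execution with Sleep, so the first part follows from Theorem 2(1).

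If $\bar z_i\ge\theta$, then at least a $\theta/2$ fraction of the windows are good. So $N\ge\theta M/2\ge1/\varepsilon>g$. If $N>g$, let window $m$ be the $(g+1)$-th good window. The rebel masks it with $x^m$. Certificates cannot be forged, so her recorded pattern $z$ in this window satisfies $z\le x^m$, as well as $\bar z\ge\theta/2$. For each fixed $m$, the recorded pattern of window $m$ is obtained from $(\mathsf{pk},x^m)$ by a randomized procedure, namely running the epoch. Theorem 2(2) and a union bound over the $M$ windows give the second part.

Under Sleep, $g$ is independent of $N$, so $\Pr^{\mathrm{sl}}[N=g]\le\varepsilon$. The first part transfers this bound to Rebel.

The displayed inequality follows from the first two parts. The last claim follows from the second and third, because a codeword is used only if $N\ge g$. □

## 7 The Price of a Power Grab

By Theorem 3, every member whom the cartel records often enough can end the censorship by herself. The cartel must therefore give up almost all of its income from her, or pay her almost all of her gain. Summing over the members recovers the upper bound of Theorem 1(1), up to an additive error.

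**Theorem 4.** *Suppose Assumption 1 holds, the mechanism of Section 4 is used with parameters $\varepsilon$ and $\theta$, and availability is $(\varepsilon,\eta)$-smooth. Then, for every efficient cartel and every $\nu$-equilibrium of the members,*

$$\mathrm{Cost}\ \ge\ \Pi\cdot\Pr[\neg X]-\Delta,\qquad\text{where}\quad \Delta=(\theta+\kappa)W+(\eta+\varepsilon+\nu+\mathsf{negl})D .$$

*Proof.* Fix a member $i$, let $\sigma$ be her equilibrium strategy, and let $K_i$ be the event $\bar z_i\ge\theta$. Probabilities and expectations without a superscript refer to the equilibrium. Define

$$\Psi=V_i\bar z_i+G_i\mathbf 1_X-h_i,\qquad \Phi=\Psi+G_i\mathbf 1_{K_i\setminus X}.$$

Thus $\Psi$ is her utility without bribes, and $-H_i\le\Psi\le\Phi\le V_i\bar z_i+G_i$. We first show that

$$\mathbb E^{\mathrm{reb}}\,\Psi\ \ge\ \mathbb E^{\mathrm{sl}}\,\Phi-(\varepsilon+\mathsf{negl})D_i . \tag{5}$$

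We split both expectations according to $N$.

**The case $N<g$.** Run Rebel and Sleep with the same availability, keys and coins. The two executions agree until $g$ good windows have occurred. So the event $N<g$ is the same in both. On this event the cartel's views are identical, even after $\mathsf{sk}$ is released. Also $K_i$ fails on it, by Theorem 3(2), so $\Phi=\Psi$. The two contributions are equal.

**The case $N=g$.** By Theorem 3(3), the contribution to $\mathbb E^{\mathrm{reb}}\Psi$ is at least $-(\varepsilon+\mathsf{negl})H_i$. The contribution to $\mathbb E^{\mathrm{sl}}\Phi$ is at most $\varepsilon(V_i+G_i)$.

**The case $N>g$.** Recall that $h_i=0$ on $X$. Parts 2 and 1 of Theorem 3, in this order, give

$$\begin{aligned}\mathbb E^{\mathrm{reb}}[\Psi\,\mathbf 1_{N>g}]&\ge\mathbb E^{\mathrm{reb}}[(V_i\bar z_i+G_i)\mathbf 1_{N>g}]-\mathsf{negl}\cdot D_i\\&\ge\mathbb E^{\mathrm{sl}}[(V_i\bar z_i+G_i)\mathbf 1_{N>g}]-\mathsf{negl}\cdot D_i\\&\ge\mathbb E^{\mathrm{sl}}[\Phi\,\mathbf 1_{N>g}]-\mathsf{negl}\cdot D_i .\end{aligned}$$

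The middle step is valid because $\bar z_i\mathbf 1_{N>g}$ and $\mathbf 1_{N>g}$ lie in $[0,1]$ and are efficiently computable from $g$ and the blocks. Adding the three cases proves (5).

The execution with Sleep is exactly the equilibrium execution with $O_i$ replaced by $O_i\wedge y$, where $y\sim\mathrm{Ber}(1-\varepsilon)^T$. The variable $\Phi$ takes values in an interval of length $D_i$. Smoothness therefore gives

$$\mathbb E^{\mathrm{sl}}\,\Phi\ \ge\ \mathbb E\,\Phi-\eta D_i\ =\ \mathbb E\,\Psi+G_i\Pr[K_i\setminus X]-\eta D_i .$$

Rebel is an efficient deviation and bribes are nonnegative. So the equilibrium condition gives $\mathbb E^{\mathrm{reb}}\Psi\le\mathbb E\,\Psi+\mathbb E\,b_i+\nu D_i$. Combining these two inequalities with (5), we get

$$\mathbb E\,b_i\ \ge\ G_i\Pr[K_i\setminus X]-(\eta+\varepsilon+\nu+\mathsf{negl})D_i . \tag{6}$$

The negligible term can be taken to be the same for all members, since a non-uniform distinguisher may choose the worst $i$ for each $\lambda$.

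Finally, in every execution,

$$\begin{aligned}W_i(\bar O_i-\bar z_i)+G_i\mathbf 1_{K_i\setminus X}&\ge\mathbf 1_{\neg X}\min\{W_i(\bar O_i-\theta),\,G_i\}\\&\ge\mathbf 1_{\neg X}\min\{a_iW_i,\,G_i\}-W_i\big(\theta+|\bar O_i-a_i|\big).\end{aligned}$$

Indeed, the left side is nonnegative. If $X$ fails, it is at least $G_i$ when $K_i$ holds, and at least $W_i(\bar O_i-\theta)$ otherwise. Taking expectations, applying (6) and summing over $i$ proves the theorem. □

A cartel can always record everything, including $\mathsf{tx}$, and full attendance is then an equilibrium of cost zero. It is therefore natural to consider only strategies whose expected benefit covers their cost.

**Corollary 1.** *Under the hypotheses of Theorem 4, suppose that censoring $\mathsf{tx}$ for the epoch is worth $Q<\Pi$ to the cartel. For every efficient cartel and every $\nu$-equilibrium with $\mathrm{Cost}\le Q\Pr[\neg X]$, the transaction is executed with probability at least $1-\Delta/(\Pi-Q)$.*

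*Proof.* Theorem 4 gives $Q\Pr[\neg X]\ge\Pi\Pr[\neg X]-\Delta$. □

For a concrete case, let all rewards and gains be proportional to stake, and put $G=\sum_iG_i$. Let each member be online in each round independently, at a rate drawn uniformly from $[a-\gamma/2,\,a+\gamma/2]$, with no side information for the cartel. Then $\Pi=\min\{aW,G\}$. We also have $\eta\le\varepsilon/\gamma$ and $\kappa\le\gamma/4+1/(2\sqrt T)$. By choosing $\varepsilon$ and $\theta$ small, the designer can bring $\Delta$ below $\gamma W/4+\nu D$ plus any desired constant fraction of $W+D$. Up to this error, a power grab costs the cartel the smaller of its whole income and the members' whole gain, however many members there are and however small each one is.

**Remark 1.** *Two restrictions on the cartel cannot be removed by any mechanism. If it could sign for the members, it could produce a full ledger without them. If it could harm them after $\mathsf{tx}$ is executed, it could record only members who post a bond of $G_i$ that is forfeited on $X$. The bond would replace the bribe in the proof of Theorem 1(1), and censorship would again be free.*

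[^1]: In [10] a member renews when her pool is drawn for an audit. We let every delegation expire in every round, so one of our rounds corresponds to a period in which every pool is audited. Signing ahead of time is prevented by including a fresh beacon nonce in each certificate.

# References

[1] O. Alrabiah, P. Ananth, M. Christ, Y. Dodis, and S. Gunn. Ideal pseudorandom codes. arXiv:2411.05947, 2024.

[2] Z. Avarikioti, O. Sofikitis, and C. Stefo. Playing the SMR game with existential honesty. arXiv:2611.24586, 2026.

[3] S. Bhadra, S. Bodas, S. Shakkottai, and S. Vishwanath. Communication through jamming over a slotted ALOHA channel. arXiv:0808.0558, 2008.

[4] V. Buterin. The problem of censorship. Ethereum Foundation blog, June 2015.

[5] M. Christ, N. Golowich, S. Gunn, A. Moitra, and D. Wichs. Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918, 2025.

[6] M. Christ and S. Gunn. Pseudorandom error-correcting codes. In *CRYPTO*, 2024. arXiv:2402.09370.

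[7] E. Fox, M. Pai, and M. Resnick. Censorship resistance in on-chain auctions. arXiv:2301.13321, 2023.

[8] G. Goren and Y. Moses. Silence. arXiv:1805.07954, 2018.

[9] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6):1757–1767, 1999.

[10] A. Kiayias, E. Koutsoupias, and A.-P. Stouka. Incentives against power grabs or how to engineer the revolution in a pooled proof of stake system. arXiv preprint, November 2021.

[11] R. L. Rivest, A. Shamir, and D. A. Wagner. Time-lock puzzles and timed-release crypto. Technical report, MIT, 1996.

[12] A. Saraf, I. Kaklamanis, S. Wadhwa, and F. Elsheimy. Price of censorship: Censorship resistance and throughput under rational concurrent proposers. arXiv:2607.16995, 2026.

[13] A.-P. Stouka, J. Ma, and T. Thiery. Multiple proposer transaction fee mechanism design: Robust incentives against censorship and bribery. arXiv:2505.13751, 2025.

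[14] P. Todd. Censorship-resistance via timelock crypto for embedded consensus systems. Bitcoin-development mailing list, December 2013.
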